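\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newcommand{\ba}{\mathbf a}
\newcommand{\bw}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bz}{\mathbf z}
\newcommand{\bM}{\mathbf M}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Convex Composite Regression Is Minimax under Contracted Errors\\ for Ultrahigh-Dimensional Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite loss methods keep their weights nonnegative in order to stay convex, and they lose efficiency as a result. We show that this loss becomes an information bound when an adversary may move the errors closer to prescribed quantiles. The design is standard Gaussian, with $n$ observations, $p$ variables and at most $s$ nonzero coefficients.

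Let $p/s\to\infty$ and $s\log p\log n=o(n)$, and fix an error law with a positive continuous density near finitely many such quantiles. The minimax squared error is then asymptotically $2\sigma_+^2s\log(p/s)/n$, where $\sigma_+^2$ is the least variance of composite quantile regression with nonnegative weights. The same constant gives the sharp threshold for selecting variables with $o(s)$ mistakes. When all quantiles are prescribed and the corresponding information is finite, the bound is attained without knowing the error law.

For arbitrary error laws we determine the minimax error up to constant factors in the error and the sample size. This requires $s\le p^{1/2-\gamma}$, $s\log p\ge\log^2n$ and separated quantile levels. A convex composite estimator tuned to the error law attains the rate. In particular, shrinking the errors toward zero raises the number of noiseless observations needed for exact recovery from at most $2s+1$ to the order $\sqrt{ns\log p}$.
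\end{abstract}

\section{Introduction}\label{sec1}

The choice of a loss function in high-dimensional regression is usually presented as a compromise between efficiency and computation. The likelihood is efficient, but it need not be concave. A convex loss can be minimized reliably, but it may discard information. This paper identifies a statistical problem in which the discarded information is of no use to any estimator.

Consider the linear model
\begin{equation}\label{model}
Y_i=\bX_i^T\bbeta^*+\eps_i,\qquad i=1,\dots,n,
\end{equation}
where the $\bX_i$ are independent $N(\mathbf 0,\mathbf I_p)$ vectors and the support $S$ of $\bbeta^*$ has at most $s$ elements. The errors are i.i.d.\ with distribution $F$ and are independent of the design. Let $\rho_\tau(x)=x\{\tau-1(x<0)\}$ be the check loss and $b_\tau$ a $\tau$-quantile of $F$. Composite quantile regression \citep{K84,ZY08} combines the losses at levels $\tau_1<\dots<\tau_K$ with weights $\bw$. If $F$ has density $f$, its variance factor is
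\[
\frac{\bw^T\bM\bw}{(\bw^T\ba)^2},\qquad M_{kl}=\min(\tau_k,\tau_l)-\tau_k\tau_l,\qquad a_k=f(b_{\tau_k}).
\]
\citet{BFW} brought this method to ultrahigh dimensions by adding a weighted $L_1$-penalty. They choose the weights by a quadratic program equivalent to
\begin{equation}\label{N}
N(\ba)=\max_{\bw\ge0,\ \bw\ne0}\frac{\bw^T\ba}{(\bw^T\bM\bw)^{1/2}},
\end{equation}
so that the best variance is $\sigma_+^2=N(\ba)^{-2}$. The constraint $\bw\ge0$ ensures convexity. They observe that it can be costly, and they remove it by a one-step correction with signed weights. Is the constraint only a computational device, or does \eqref{N} describe a limit on all procedures?

We answer this by asking that an estimator keep its guarantee when the errors are made smaller. Fix a set of levels $\cT\subset(0,1)$. Call $(\tilde\eps_i)$ a \emph{$\cT$-contraction} of $(\eps_i)$ if for every $\tau\in\cT$ there is a number $\tilde b_\tau$ such that
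\begin{equation}\label{contr}
\tilde\eps_i-\tilde b_\tau\ \text{ lies between }\ 0\ \text{ and }\ \eps_i-b_\tau,\qquad i=1,\dots,n.
\end{equation}
Thus no error crosses a prescribed quantile, and none moves away from one. An adversary sees $\bbeta^*$, the design and the errors, and chooses a $\cT$-contraction, possibly at random. The statistician observes $\bX_i$ and $Y_i=\bX_i^T\bbeta^*+\tilde\eps_i$.

Two cases are especially simple. If $\cT=\{1/2\}$ and the median is zero, each error is multiplied by its own factor in $[0,1]$, up to a common shift. If $\cT=(0,1)$ and $F$ is continuous and strictly increasing on its range, the errors keep their order and the gaps between them shrink.

For a fixed regular $F$ and finite $\cT$, we prove that the minimax squared error is asymptotically
\[
2\sigma_+^2\,\frac{s\log(p/s)}{n},
\]
provided that $p/s\to\infty$ and $s\log p\log n=o(n)$. Selection with $o(s)$ mistakes is possible above the signal level $\sigma_+\{2\log(p/s)/n\}^{1/2}$ and impossible below it. The lower bounds apply to all estimators, including those that know $F$ and have unlimited computing time. The upper bounds are attained by weighted $L_1$-penalized composite regression with nonnegative weights.

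We then drop all assumptions on $F$. For $s\le p^{1/2-\gamma}$, $s\log p\ge\log^2n$ and separated levels, the minimax error is still given by \eqref{N} up to constants, with local probabilities in place of densities. Here the effect of the adversary can be a power of $n$. The lower bound uses the spurious correlations of ultrahigh-dimensional designs \citep{FGH}. Among the many irrelevant variables, the adversary finds a second sparse model. It then shrinks the errors so that the two models explain the data equally well.

Adversaries that can only help were introduced for graph problems by \citet{BS} and \citet{FK}. \citet{MPW} showed that such an adversary strictly raises the threshold for community detection, and \citet{KLLST} studied one that adds measurements in sparse recovery. In our setting the new threshold can be computed, and it coincides with that of a convex program. The method of least favorable distributions is due to \citet{H64}. For a single quantile in fixed dimension, our constant agrees with the minimax variance of \citet{PT} over densities bounded below at the median. It is also related to the efficiency bound of \citet{NP}.

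The closest recent works describe what convex losses can do without an adversary. \citet{FKXS} found the best asymptotic variance of a convex $M$-estimator in fixed dimension, the inverse of the antitonic information, and attained it adaptively. \citet{CS} studied regression in $d$ dimensions with $m$ noiseless observations. They showed that convex $M$-estimators fail when $m\ll\sqrt{nd}$, while a nonconvex polynomial-time method succeeds when $m\gg n^{1/4}d^{3/4}$, up to logarithms; see also \citet{DGKLP}. These convexity bounds restrict the class of estimators, whereas ours do not. \citet{DLNNST} obtained optimal sparse rates for the worst error law with a given mass near zero. Our rates hold for each law separately. For normal errors and no adversary, the exact minimax constant is due to \citet{SC}.

Section~\ref{sec2} describes the estimators, and Section~\ref{sec3} states the minimax theorems. Examples are given in Section~\ref{sec4} and open questions in Section~\ref{sec5}. Conditions, lemmas and proofs are collected in Appendices A, B and C.

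\section{Penalized composite estimation}\label{sec2}

The procedure starts from a convex loss $\mathcal L$, a curvature $A$ and a score variance $V$. For $\cT=\{\tau_1,\dots,\tau_K\}$, let $\bw$ attain \eqref{N}, discard the levels with zero weight, and put
\begin{equation}\label{loss}
\mathcal L(\bbeta)=\sum_kw_k\min_{c_k}\sum_{i=1}^n\rho_{\tau_k}(Y_i-c_k-\bX_i^T\bbeta),\qquad A=\bw^T\ba,\qquad V=\bw^T\bM\bw .
\end{equation}
Fix a tolerance $\eta\in(0,1/2]$ and set
\[
\lambda=(1+2\eta)\{2nV\log(p/s)\}^{1/2},\qquad \theta=\lambda/(nA).
\]
Starting from $\hat\bbeta^{(0)}=\mathbf 0$, compute
\begin{equation}\label{iter}
\hat\bbeta^{(m+1)}\in\arg\min_{\bbeta}\ \mathcal L(\bbeta)+\sum_{j=1}^p\lambda_j|\beta_j|,\qquad
\lambda_j=\lambda\Bigl\{1-\frac{|\hat\beta^{(m)}_j|}{(1+\eta)\theta}\Bigr\}_+ .
\end{equation}
The selected model after $m$ steps is $\hat S^{(m)}=\{j:|\hat\beta_j^{(m)}|>\theta/2\}$.

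For $\cT=(0,1)$ the loss is learned from the data. Let $\Phi$ be the standard normal distribution function. Enumerate as $\psi_1,\psi_2,\dots$ the functions $\Phi\{(\cdot-c)/h\}$ with rational $c$ and rational $h>0$, and fix an integer $L$.

First compute $\hat\bbeta^{(1)}$ for the single level $1/2$ with weight one, which does not require $A$. Let $\hat c$ be its intercept and $\hat e_i$ its residuals. Let $\hat\ba$ be the sample mean of $(\psi_l'(\hat e_i))_{l\le L}$ and $\hat\bM$ the empirical covariance of $(\psi_l(\hat e_i))_{l\le L}$. Then solve
\begin{equation}\label{plug}
\hat\bw\in\arg\max_{\bw\in[0,L]^L}\ 2\bw^T\hat\ba-\bw^T\hat\bM\bw .
\end{equation}
Let $\psi$ be $\sum_l\hat w_l\psi_l$ minus its sample mean over the residuals, and let $\rho'=\psi$. Run \eqref{iter} with
\begin{equation}\label{loss2}
\mathcal L(\bbeta)=\sum_i\rho(Y_i-\hat c-\bX_i^T\bbeta),\qquad A=\hat\bw^T\hat\ba,\qquad V=\hat\bw^T\hat\bM\hat\bw+1/L .
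\end{equation}

\noindent{\bf Remark 1:} These estimators are variants of the proposal of \citet{BFW}. Problem \eqref{plug} is a bounded form of their plug-in program. Iteration \eqref{iter} is the local linear approximation \citep{ZL} to the penalty of \citet{Z10}. Our analysis of the iteration follows the contraction argument of \citet{FLSZ}.

\noindent{\bf Remark 2:} A contraction preserves the score of each check loss at the true parameter and can only increase its curvature (Lemma~\ref{lem:mono}). A nonnegative combination inherits both properties. With a negative weight, an increase in the corresponding $a_k$ can bring $\bw^T\ba$ to zero.

\section{Sampling properties and minimax bounds}\label{sec3}

\subsection{The weights and their dual}

Put $\tau_0=0$, $\tau_{K+1}=1$, $\mu_k=\tau_{k+1}-\tau_k$ and $\mu=\min_k\mu_k$, and write $b_k=b_{\tau_k}$. By Lemma~\ref{lem:dual},
\begin{equation}\label{dual}
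N(\ba)^2=\min\Bigl\{\sum_{k=0}^K\frac{(\alpha_{k+1}-\alpha_k)^2}{\mu_k}:\ \alpha_k\ge a_k\ (1\le k\le K),\ \alpha_0=\alpha_{K+1}=0\Bigr\}.
\end{equation}
The sum is the Fisher information of data grouped at $K$ quantiles where the density takes the values $\alpha_k$. The weights are proportional to the Lagrange multipliers of the constraints $\alpha_k\ge a_k$. They are nonnegative because the adversary can raise these densities but cannot lower them.

For finite $\cT$ let $I_\cT=N(\ba)^2=\sigma_+^{-2}$, and let $I_{(0,1)}$ be the supremum of $I_\cT$ over finite sets. The minimizer in \eqref{dual} is a least concave majorant. Hence $I_{(0,1)}$ is the antitonic information of \citet{FKXS}.

\subsection{Exact constants}

Define
\[
\theta_n=\Bigl\{\frac{2\log(p/s)}{nI_\cT}\Bigr\}^{1/2}.
\]
The next two theorems concern a fixed $F$. Either $\cT$ is finite and the density is positive and continuous near its quantiles (Condition~\ref{c2}), or $\cT=(0,1)$, the density is positive and continuous on its range, and $I_{(0,1)}<\infty$ (Condition~\ref{c3}). Throughout, $\|\cdot\|$ is the Euclidean norm.

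\begin{theorem}\label{thm1}
Assume the Gaussian design of Condition~\ref{c1} and either Condition~\ref{c2} or~\ref{c3}. Let $p/s\to\infty$ and $s\log p\log n=o(n)$, and fix $\eta\in(0,1/2]$. There are an adversary and a prior on vectors with $s$ nonzero entries, all equal to $(1-\eta)\theta_n$, with the following property. For every estimator $\hat\bbeta$ and every selector $\hat S$, with probability tending to one,
\[
\|\hat\bbeta-\bbeta^*\|\ge(1-2\eta)\sqrt s\,\theta_n
\qquad\text{and}\qquad |\hat S\triangle S|\ge(1-\eta)s .
\]
\end{theorem}

\begin{theorem}\label{thm2}
Make the assumptions of Theorem~\ref{thm1}. Use \eqref{loss} under Condition~\ref{c2}. Under Condition~\ref{c3}, use \eqref{loss2} with any fixed $L\ge L_0(F,\eta)$. The following statements hold uniformly over $s$-sparse $\bbeta^*$ and over all adversaries.
\begin{enumerate}
\item[(a)] With probability tending to one, $\|\hat\bbeta^{(1)}-\bbeta^*\|\le(1+3\eta)\sqrt s\,\theta_n$.
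\item[(b)] If $\min_{j\in S}|\beta_j^*|\ge(1+5\eta)\theta_n$ and $m=m_n\to\infty$, then
$\|\hat\bbeta^{(m)}-\bbeta^*\|=o_P(\sqrt s\,\theta_n)$ and $|\hat S^{(m)}\triangle S|=o_P(s)$.
\end{enumerate}
\end{theorem}

Since $\eta$ is arbitrary, $\sqrt s\,\theta_n$ is the exact minimax error in probability, and $\theta_n$ is the exact threshold for selection with $o(s)$ mistakes. The growth conditions allow $\log p\asymp n^\delta$ and $s\asymp n^{\alpha}$ for all positive $\alpha,\delta$ with $\alpha+\delta<1$.

\subsection{Arbitrary error distributions}

We now allow $F$ to have atoms, poles and gaps, and to depend on $n$. For finite $\cT$ and $t\ge0$, let
\[
\omega_k(h)=P(|\eps-b_k|\le h),\qquad a_k(t)=\sup_{x\ge0}e^{-x^2}\omega_k(tx).
\]
The number $a_k(t)$ measures the probability within a distance of order $t$ from $b_k$. Define
\begin{equation}\label{rate}
r(y)=\inf\{t\ge0:\ N(\ba(t))^2\ge y\},\qquad \kappa=\frac{s\log p}{n}.
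\end{equation}

\begin{theorem}\label{thm3}
Assume Condition~\ref{c1}, and fix $\gamma\in(0,1/2)$. Suppose that $\cT$ is finite and
\begin{equation}\label{regime}
s\le p^{1/2-\gamma},\qquad s\log p\ge\log^2n,\qquad \mu\ge n^\gamma\sqrt\kappa .
\end{equation}
There are $c=c(\gamma)>0$ and an absolute constant $C$ such that the following hold as $n\to\infty$, uniformly over all distributions $F$ and all $s,p,\cT$ satisfying \eqref{regime}.
\begin{enumerate}
\item[(a)] For every estimator there are an $s$-sparse $\bbeta^*$ and an adversary such that $\|\hat\bbeta-\bbeta^*\|\ge c\,r(c\kappa)$ with probability at least $1/2-o(1)$.
\item[(b)] Some $L_1$-penalized composite quantile regression with nonnegative weights satisfies $\|\hat\bbeta-\bbeta^*\|\le2\,r(C\kappa)$ with probability $1-o(1)$, for every $s$-sparse $\bbeta^*$ and every adversary. Its levels, weights and penalty may depend on $F$.
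\item[(c)] Let $\cT=\{1/2\}$ and $b_{1/2}=0$, and allow the adversary only to multiply each error by a factor in $[0,1]$. Then (a) remains true, and the bound in (b) holds for every minimizer of
\[
\sum_i|Y_i-\bX_i^T\bbeta|+4(n\log p)^{1/2}\|\bbeta\|_1 ,
\]
which uses neither $F$ nor $s$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark 3:} The constants do not depend on the number of levels, which may grow as a power of $n$. They appear inside $r$ because $r$ can vanish on an interval. When $r(C\kappa)=0$, part (b) asserts exact recovery.

\noindent{\bf Remark 4:} The adversary in Theorem~\ref{thm1} treats each observation separately and produces a least favorable regular model. Theorem~\ref{thm3} needs another idea, since an atom at $b_k$ cannot be removed and reveals the regression plane. The adversary therefore creates the same feature on a second plane with disjoint support. We show by a second moment calculation, as in sparse detection \citep{ITV}, that the correlations needed for this are already present in a typical sample.

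\section{Examples}\label{sec4}

\subsection{Regular errors}

For standard normal errors and $\cT=\{1/2\}$ we have $I_\cT=2/\pi$. Without an adversary, the minimax squared error is asymptotically $2s\log(p/s)/n$ \citep{SC}. Shrinking the errors therefore raises it by exactly the factor $\pi/2$, and penalized median regression becomes optimal.

For a location mixture of normals and $K=29$, Table~1 of \citet{BFW} reports efficiency $0.84$ with nonnegative weights and $0.97$ with signed weights. By Theorems~\ref{thm1} and~\ref{thm2}, the first figure is the best that any estimator can guarantee under contraction at those levels. For Cauchy errors and $\cT=(0,1)$, the corresponding figure is the antitonic efficiency $0.878$ computed by \citet{FKXS}.

\subsection{Partly noiseless observations}

Let $F=\alpha\delta_0+(1-\alpha)N(0,1)$. Without an adversary, $2s+1$ noiseless observations determine $\bbeta^*$. Indeed, almost surely no nonzero $2s$-sparse $\bu$ solves $2s+1$ of the equations $\bX_i^T\bu=\eps_i$.

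Now let the errors be shrunk toward zero, and assume \eqref{regime}. Every noiseless observation stays noiseless. Here $N(a)=2a$ and $\alpha\le a_1(t)\le\alpha+t$. By Theorem~\ref{thm3}(c), penalized least absolute deviation is exact when $\alpha n\ge C'\sqrt{ns\log p}$. When $\alpha n\le c'\sqrt{ns\log p}$, every estimator has worst-case error at least of order $\sqrt\kappa$, the rate for purely normal errors. Thus the sparse analogue of the convex barrier of \citet{CS} binds all estimators.

\subsection{Poles and boundaries}

Assume \eqref{regime} again. If $\cT=\{1/2\}$ and $\omega_1(h)\asymp\min(h^q,1)$ for some $q>0$, the minimax error has order $\kappa^{1/(2q)}$. For uniform errors on $[0,1]$ and $\cT=\{\tau,1-\tau\}$ with $\tau\le1/3$, it has order $\sqrt{\tau\kappa}$. The gain from extreme quantiles thus survives when those quantiles belong to $\cT$.

\section{Discussion}\label{sec5}

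The program that selects nonnegative composite weights also gives the minimax error of regression with contracted errors. Under Gaussian designs, this holds with the exact constant for regular error laws. In the regime \eqref{regime}, it holds up to constants for every error law.

Several questions are left open. For finite $\cT$, the optimal weights use $F$, and we have not shown that they can be learned from contracted data. Theorem~\ref{thm2} gives $o(s)$ selection mistakes, and the threshold for making none is not determined. Theorem~\ref{thm3} covers neither dense vectors nor $\cT=(0,1)$. Finally, Lemma~\ref{lem:mono} holds for any design, but our sharp constants use independent Gaussian covariates.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Regularity Conditions}

\begin{condition}\label{c1}
The entries $X_{ij}$ are i.i.d.\ $N(0,1)$. The errors $\eps_i$ are i.i.d.\ with law $F$ and are independent of the design. The responses are $Y_i=\bX_i^T\bbeta^*+\tilde\eps_i$, where $(\tilde\eps_i)$ satisfies \eqref{contr}.
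\end{condition}

\begin{condition}\label{c2}
The finite set $\cT$ and the law $F$ are fixed. In a neighborhood of each $b_k$, $F$ has a continuous positive density $f$.
\end{condition}

\begin{condition}\label{c3}
$\cT=(0,1)$ and $F$ is fixed. It has a density $f$ that is continuous and positive on $\{x:0<F(x)<1\}$, and $I_{(0,1)}<\infty$.
\end{condition}

Under Condition~\ref{c3}, taking $b_\tau=\eps_j$ in \eqref{contr} shows that the contractions are exactly the vectors $(T(\eps_i))$ with $T$ nondecreasing and $1$-Lipschitz. The map $T$ may depend on all the data.

We write $\eps_i=F^{-1}(U_i)$ with $U_i$ i.i.d.\ uniform. The adversary may use $U_i$, since it can draw $U_i$ from its conditional law given $\eps_i$. The letter $Z$ denotes a standard normal variable, with density $\varphi$ and upper tail $\bar\Phi$.

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
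\section*{Appendix B: Lemmas}

\begin{lemma}\label{lem:dual}
Let $\ba\ge0$. If $B$ is absolutely continuous, $B(0)=B(1)=0$ and $B(\tau_k)\ge a_k$ for all $k$, then $N(\ba)^2\le\int_0^1B'^2$. Equality holds for one such function $J$ that is concave and is linear between consecutive levels.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:dual}:} For $\bw\ge0$ let $J_\bw(u)=\sum_kw_k\{\min(u,\tau_k)-u\tau_k\}$. Then $\int J_\bw'B'=\sum_kw_kB(\tau_k)$, and in particular $\int J_\bw'^2=\bw^T\bM\bw$. The Cauchy--Schwarz inequality gives the first claim.

Optimizing the scale of $\bw$ shows that $N(\ba)^2=\max_{\bw\ge0}(2\bw^T\ba-\bw^T\bM\bw)$. At the maximizer, $\bM\bw\ge\ba$ and $\bw^T\bM\bw=\bw^T\ba=N(\ba)^2$. Take $J=J_\bw$. \hfill$\square$

\medskip
The next lemma rests on the identity of \citet{Kn}.

\begin{lemma}\label{lem:mono}
For $\tau\in\cT$ put $e_i=\eps_i-b_\tau$, $\tilde e_i=\tilde\eps_i-\tilde b_\tau$, $\sigma_i=\sgn(U_i-\tau)$ and $\psi_i=\tau-1(U_i<\tau)$. For every real $v$ and every $\hat\psi\in\partial\rho_\tau(\tilde e_i-v)$,
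\begin{align}
\rho_\tau(\tilde e_i-v)-\rho_\tau(\tilde e_i)&\ge-\psi_iv+(\sigma_iv-|e_i|)_+,\label{mono1}\\
(\psi_i-\hat\psi)v&\ge|v|\,1(\sigma_iv>|e_i|).\label{mono2}
\end{align}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:mono}:} By \eqref{contr}, $\sigma_i\tilde e_i=|\tilde e_i|\le|e_i|$. The left side of \eqref{mono1} equals $-\psi_iv+(\sigma_iv-|\tilde e_i|)_+$, which proves \eqref{mono1}. Since $\psi_i\in\partial\rho_\tau(\tilde e_i)$, the left side of \eqref{mono2} is nonnegative. If $\sigma_iv>|e_i|$, then $\tilde e_i-v$ has sign $-\sigma_i$, so that $\psi_i-\hat\psi=\sigma_i$. \hfill$\square$

\medskip
For $\tau=\tau_k$ we write $e_{ik}$, $\sigma_{ik}$ and $\psi_{ik}$. None of these depends on the adversary.

\begin{lemma}\label{lem:emp}
Let $\phi(u,\cdot)$ be $\ell(u)$-Lipschitz with $\phi(u,0)=0$. For an absolute constant $C_0$,
\[
E\sup_{\|\bu\|_1+|\delta|\le B}\Bigl|\sum_{i=1}^m\bigl\{\phi(U_i,\bX_i^T\bu+\delta)-E\phi(U_i,\bX_i^T\bu+\delta)\bigr\}\Bigr|
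\le C_0B\{m\log p\;E\ell(U)^2\}^{1/2}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:emp}:} Symmetrize with random signs $r_i$, and apply the contraction principle \citep[Theorem~4.12]{LT} to the maps $y\mapsto\phi(U_i,y/\ell(U_i))$. This leaves a constant times $B\,E\max_{0\le j\le p}|\sum_ir_i\ell(U_i)X_{ij}|$, where $X_{i0}=1$. Given the $U_i$, each of these sums is sub-Gaussian with variance proxy $\sum_i\ell(U_i)^2$. \hfill$\square$

\begin{lemma}\label{lem:fin}
Assume Condition~\ref{c2} and fix $\zeta\in(0,1/2)$. There are $h>0$ and laws $G_\vartheta$, $|\vartheta|\le h$, with two properties.
\begin{enumerate}
\item[(i)] For any $\vartheta_i\in[-h,h]$, the variables $G_{\vartheta_i}^{-1}(U_i)-\vartheta_i$ form a $\cT$-contraction.
\item[(ii)] The ratio $dG_\vartheta/dG_{\vartheta'}$ lies in $[1-\zeta,(1-\zeta)^{-1}]$, and
\[
\chi^2(G_\vartheta\|G_{\vartheta'})\le(1+\zeta)^2(1-\zeta)^{-1}I_\cT\,(\vartheta-\vartheta')^2 .
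\]
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:fin}:} With $J$ from Lemma~\ref{lem:dual}, put $c_k=(1+\zeta)J(\tau_k)$ for $0\le k\le K+1$. Choose $d>0$ such that $f\le c_k$ on $[b_k-d,b_k+d]$ and $c_kd\le\mu/2$, for $1\le k\le K$. Choose $h$ with $2Kh\le d$ and $2h\max_kc_k\le\zeta\mu$, and set $\tilde b_k=2kh$.

Let $G_\vartheta$ have density $c_k$ on $(\tilde b_k-h,\tilde b_k+h)$ for $1\le k\le K$. For $0\le k\le K$, give it an atom at $(2k+1)h$ of mass
\[
m_k(\vartheta)=\mu_k-c_k(h-\vartheta)-c_{k+1}(h+\vartheta)\in[(1-\zeta)\mu_k,\mu_k].
\]
The total mass is one, and $G_\vartheta^{-1}(\tau_k)=\tilde b_k+\vartheta$. The atoms have mass at least $\mu/2$, so $G_\vartheta^{-1}$ is $(1/c_k)$-Lipschitz within distance $\mu/2$ of $\tau_k$.

If $|\eps_i-b_k|\le d$, then $|U_i-\tau_k|\le c_k|\eps_i-b_k|\le\mu/2$. Hence
\[
|G_\vartheta^{-1}(U_i)-\vartheta-\tilde b_k|\le|\eps_i-b_k| .
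\]
If $|\eps_i-b_k|>d$, the same inequality holds because the support of $G_\vartheta$ has length $2Kh\le d$. The signs agree by monotonicity, which proves (i).

Only the atoms depend on $\vartheta$. This gives the bound on the ratio, and it shows that the divergence equals $(\vartheta-\vartheta')^2\sum_k(c_{k+1}-c_k)^2/m_k(\vartheta')$. Lemma~\ref{lem:dual} now gives (ii). \hfill$\square$

\begin{lemma}\label{lem:all}
Assume Condition~\ref{c3}. There is a fixed nondecreasing $1$-Lipschitz map $T$ such that $T(\eps)$ has a density $g$ with Fisher information $I\le I_{(0,1)}$. Let $g_a$ be the density of $T(\eps)+aZ$. If $a\to0$ and $na^2\to\infty$, then for independent pairs $(\eps_i,Z_i)$,
\[
\sum_{i=1}^n\log\frac{g(T(\eps_i))}{g_a(T(\eps_i)+aZ_i)}\le\tfrac12na^2I+o_P(na^2).
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:all}:} Apply Lemma~\ref{lem:dual} to nested finite sets with dense union. The derivatives of the resulting functions are bounded in $L_2$. A subsequence therefore converges uniformly to a concave $J$ with $J(0)=J(1)=0$, $J\ge f\circ F^{-1}$ and $\int J'^2\le I_{(0,1)}$.

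Put $T(x)=\int_{1/2}^{F(x)}du/J(u)$. Then $0\le T'=f/J(F)\le1$. The distribution function $G$ of $T(\eps)$ has the bounded continuous density $g=J\circ G$, and $g'/g=J'\circ G$ where $g>0$. Thus $I=\int J'^2$.

Let $\Lambda=g(y-az)/g_a(y)$. Let $Q$ have density $\varphi(z)g_a(y)$, so that $\Lambda\,dQ$ is the law of $(Z,T(\eps)+aZ)$. Put $H(x)=x\log x-x+1\ge0$. Apply the Gaussian logarithmic Sobolev inequality to $z\mapsto g(y-az)^{1/2}$ and integrate over $y$. This gives
\[
E_Q\Lambda\log\Lambda=E_QH(\Lambda)\le a^2I/2 .
\]
For almost every $y$ with $g(y)>0$, we have $(\Lambda-1)/a\to-zg'(y)/g(y)$. By Fatou's lemma, $E_QH(\Lambda)1(\Lambda\le e^2)\ge\{1-o(1)\}a^2I/2$. Hence $E_QH(\Lambda)1(\Lambda>e^2)=o(a^2)$.

For $x>e^2$ we have $x\log x\le2H(x)$. By Markov's inequality, the terms with $\Lambda>e^2$ contribute $o_P(na^2)$. For $x\le e^2$, $x\log^2x$ is at most a constant times $H(x)$. The sum of the remaining terms therefore has mean at most $na^2I/2$ and variance $O(na^2)$. Chebyshev's inequality finishes the proof. \hfill$\square$

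\begin{lemma}\label{lem:dict}
Assume Condition~\ref{c3}. Let $\mathcal K$ be the set of nondecreasing $1$-Lipschitz maps with $|T(b_{1/2})|\le1$. Let $\Gamma_L(T)$ be the value of \eqref{plug} when the sample moments are replaced by moments under the law of $T(\eps)$. Then $\lim_{L\to\infty}\inf_{T\in\mathcal K}\Gamma_L(T)\ge I_{(0,1)}$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:dict}:} The set $\mathcal K$ is compact for locally uniform convergence. The functions $\Gamma_L$ are continuous and increase with $L$. It is therefore enough to prove the bound for each fixed $T$.

Take finitely many levels and positive weights, and put $\chi_h(y)=\sum_kw_k\Phi[\{y-T(b_k)\}/h]$. Since $T$ is $1$-Lipschitz,
\[
E\chi_h'(T(\eps))\ge\sum_kw_kh^{-1}E\varphi\{(\eps-b_k)/h\}\to\bw^T\ba\qquad(h\to0).
\]
If $T(\eps)$ has an atom at some $T(b_k)$, the left side diverges while the variance of $\chi_h(T(\eps))$ stays bounded. Otherwise $\chi_h(T(\eps))\to\sum_kw_k1(\eps>b_k)$ almost surely, and the variance tends to $\bw^T\bM\bw$. Rational approximation gives $\lim_L\Gamma_L(T)\ge2\bw^T\ba-\bw^T\bM\bw$ in both cases. Now take the supremum over levels and weights. \hfill$\square$

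\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}
\section*{Appendix C: Proofs of Theorems}

\noindent{\bf Proof of Theorem \ref{thm1}:} Form $s$ disjoint blocks of $q=\lfloor p/s\rfloor$ variables. In each block, independently choose one variable uniformly and give it the coefficient $a=(1-\eta)\theta_n$. Then $a\to0$ and $na^2I_\cT/2\sim(1-\eta)^2\log q\to\infty$.

Under Condition~\ref{c3}, the adversary applies the map of Lemma~\ref{lem:all}. Under Condition~\ref{c2}, it sets $Y_i=G_{\vartheta_i}^{-1}(U_i)$, where $\vartheta_i$ is $\bX_i^T\bbeta^*$ clipped to $[-h,h]$. Since $\|\bbeta^*\|^2\log n\to0$, clipping occurs with probability $o(1)$. On that event the actual adversary leaves the errors unchanged. We may therefore analyze the clipped model.

Fix a block and condition on the choices in all other blocks. Let $P_j$ be the law of the data when variable $j$ is chosen. We compare it with a law $Q$ that does not depend on $j$. Under Condition~\ref{c2}, $Q$ is the clipped model with this block's coefficient set to zero. Under Condition~\ref{c3}, $Q$ replaces the term $aX_{ij}$ in the response by independent $N(0,a^2)$ noise. In both cases,
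\begin{equation}\label{llr}
P_j\{\log(dP_j/dQ)>(1-\eta)\log q\}\to0 .
\end{equation}
Under Condition~\ref{c3} this follows from Lemma~\ref{lem:all}. Under Condition~\ref{c2}, Lemma~\ref{lem:fin}(ii) shows that each term of the log-likelihood ratio has mean at most $\{1+O(\zeta)\}a^2I_\cT/2$ and second moment $O(a^2)$. Chebyshev's inequality gives \eqref{llr} when $\zeta$ is small.

By \eqref{llr}, any data-dependent list of at most $q^{\eta/2}$ variables contains the chosen one with probability at most $o(1)+q^{1-\eta}q^{\eta/2-1}=o(1)$. If $|\hat S|\le Bs$ for a constant $B$, at most $Bsq^{-\eta/2}$ blocks contribute longer lists. Hence
\begin{equation}\label{nothing}
|\hat S\cap S|\,1(|\hat S|\le Bs)=o_P(s).
\end{equation}
A selector with $|\hat S|>2s$ makes at least $s$ mistakes, so the selection claim follows.

If $\|\hat\bbeta\|>2a\sqrt s$, the estimation error exceeds $a\sqrt s$. Otherwise the set $\{j:|\hat\beta_j|>\eta a/2\}$ has at most $16s/\eta^2$ elements. By \eqref{nothing}, the error is then at least $\{1-o_P(1)\}(1-\eta/2)a\sqrt s$. This proves the estimation claim. \hfill$\square$

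\bigskip
\noindent{\bf Proof of Theorem \ref{thm2}:} Put $\varrho_n=\{s\log(p/s)/n\}^{1/2}$. Consider any penalty weights $\lambda_j\in[0,\lambda]$, and write a minimizer as $\bbeta^*+\bu$. All stochastic orders below are uniform over these weights, over $\bbeta^*$ and over contractions.

We shall construct a vector $\bz$, a norm $\nu\ge\|\bu\|$ of the parameter error, and a function $\cC\ge0$ of that error. Multiplying the error by $c\ge1$ multiplies $\cC$ by at least $c$. They will have four properties.
\begin{enumerate}
\item[(i)] At a minimizer, $\cC\le\bz^T\bu+\sum_{j\in S}\lambda_j|u_j|-\sum_{j\notin S}\lambda_j|u_j|+O_P(\sqrt n)\,\nu$.
\item[(ii)] For all $j$, $|z_j|\le\{1+o_P(1)\}\sqrt{nV}\,\xi_j$, where $P(\xi_j>C_1+x)\le e^{-x^2/2}$ for $x\ge0$ and a constant $C_1$.
\item[(iii)] For fixed $x,B>0$ and $\varrho=x\varrho_n$, we have $\cC\ge\{1-o_P(1)\}nA\varrho^2$ uniformly on the set $\{\nu=\varrho,\ \|\bu\|_1\le B\sqrt s\varrho\}$.
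\item[(iv)] With probability tending to one, $A$ and $V$ are bounded away from zero and infinity, and $A^2/V\ge I_\cT/(1+\eta/4)^2$.
\end{enumerate}

\emph{Step 1: the four properties imply the theorem.} Let $\ell=\{2\log(p/s)\}^{1/2}$. By (ii),
\[
E\sum_{j\in S}\xi_j^2+E\sum_{j=1}^p(\xi_j-C_1-\ell)_+^2=O(s).
\]
Since $\ell\to\infty$, it follows that $\bz^T\bu\le O_P(\sqrt{ns})\|\bu\|+(1+\eta)\sqrt{nV}\,\ell\,\|\bu_{S^c}\|_1$ with probability tending to one. Put $\Delta^2=\sum_{j\in S}\lambda_j^2+\sum_{j\notin S}(\lambda-\lambda_j)^2$. Then (i) gives
\begin{equation}\label{basic}
\cC+\tfrac12\eta\lambda\|\bu_{S^c}\|_1\le\{\Delta+O_P(\sqrt{ns})\}\,\nu .
\end{equation}

Suppose that $\Delta\le\lambda\sqrt s$. Then \eqref{basic} implies $\|\bu\|_1\le(1+4/\eta)\sqrt s\,\nu$. If $\nu\ge\varrho=x\varrho_n$, scaling and (iii) give $\cC\ge\{1-o_P(1)\}nA\varrho\nu$. Inserting this in \eqref{basic}, for $x$ in arbitrarily fine finite grids, we obtain
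\begin{equation}\label{step}
\nu\le\Delta/(nA)+o_P(\varrho_n).
\end{equation}
In the first iteration $\Delta\le\lambda\sqrt s$, so the error is at most $\theta\sqrt s+o_P(\varrho_n)$. By (iv), $\theta\le(1+5\eta/2)\theta_n$ and $\theta\asymp\theta_n$. This proves (a).

Under the assumption of (b), $|\beta_j^*|\ge(1+\eta)\theta$ on $S$. If $\bu^{(m)}$ is the error after $m$ steps, the next weights satisfy $\Delta\le\lambda\|\bu^{(m)}\|/\{(1+\eta)\theta\}$. By induction, $\Delta\le\lambda\sqrt s$ at every step, and
\[
\|\bu^{(m+1)}\|\le\|\bu^{(m)}\|/(1+\eta)+o_P(\varrho_n),
\]
with the same remainder for all $m$. Thus $\|\bu^{(m_n)}\|=o_P(\varrho_n)$. Each selection mistake contributes at least $\theta^2/4$ to the squared error, which proves (b).

\emph{Step 2: verification under Condition~\ref{c2}.} Write the fitted intercepts as $\tilde b_k+\delta_k$, and put $v_{ik}=\bX_i^T\bu+\delta_k$. Define
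\[
\bz=\sum_{i,k}w_k\psi_{ik}\bX_i,\qquad
\nu^2=\|\bu\|^2+A^{-1}\sum_kw_ka_k\delta_k^2,\qquad
\cC=\sum_{i,k}w_k|v_{ik}|\,1(\sigma_{ik}v_{ik}>|e_{ik}|).
\]
The optimality conditions provide subgradients $\hat\psi_{ik}$ of the check losses and $\hat s_j$ of $|\hat\beta_j|$ with $\sum_{i,k}w_k\hat\psi_{ik}v_{ik}=\sum_j\lambda_j\hat s_ju_j$. Summing \eqref{mono2} and using $\sum_i\psi_{ik}=O_P(\sqrt n)$ gives (i). Given the errors, each $z_j$ is centered normal with variance $\{1+o_P(1)\}nV$, which gives (ii). Property (iv) holds by the choice of $\bw$.

For (iii), fix $R>1$ and bound $|v|1(\sigma v>|e|)$ from below by
\[
1(|e|\le R\varrho)\min\{(\sigma v)_+,\ R(\sigma v-|e|)_+\}.
\]
For $|v|\le R\varrho$, its mean over the error is at least $\{1-o(1)\}(1-1/R)a_kv^2$. On the sphere $\nu=\varrho$ we have $Ev_{ik}^4=O(\varrho^4)$. The weighted sum of these lower bounds therefore has mean at least $\{1-O(1/R)-o(1)\}nA\varrho^2$.

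The lower bound is Lipschitz in $v$ with constant $R1(|e|\le R\varrho)$, whose second moment is $O(\varrho)$. By Lemma~\ref{lem:emp}, the uniform deviation is $O_P\{\varrho(n\varrho s\log p)^{1/2}\}$. This is $o_P(n\varrho^2)$, because
\[
\Bigl(\frac{s\log p}{n\varrho_n}\Bigr)^2=\frac{s\log p}{n}\cdot\frac{\log p}{\log(p/s)}\le\frac{s\log p}{n}(1+\log n)\to0 .
\]
Letting $R$ grow proves (iii).

\emph{Step 3: verification under Condition~\ref{c3}.} Every contraction is in particular a $\{1/2\}$-contraction, so Steps 1 and 2 apply to the pilot fit. Its error $\bu_0$ satisfies $\|\bu_0\|=O_P(\varrho_n)$ and $\|\bu_0\|_1=O_P(\sqrt s\varrho_n)$, and $\hat c-\tilde b_{1/2}=o_P(1)$. Thus $\tilde\eps_i-\hat c=T(\eps_i)$ for some $T\in\mathcal K$, with probability tending to one. Lemma~\ref{lem:emp} with $\phi=|\cdot|$ gives $n^{-1}\sum_i|\hat e_i-T(\eps_i)|=o_P(1)$.

The functions $\psi_l\circ T$, $(\psi_l\psi_{l'})\circ T$ and $\psi_l'\circ T$ have total variation bounded uniformly in $T$. By the Glivenko--Cantelli theorem, $\hat\ba$ and $\hat\bM$ are within $o_P(1)$ of the corresponding moments under the law of $T(\eps)$. Hence
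\[
A^2/V\ge2A-V=\Gamma_L(T)-1/L+o_P(1).
\]
Lemma~\ref{lem:dict} now gives (iv) for large $L$.

Take $\nu=\|\bu\|$, $v_i=\bX_i^T\bu$ and
\[
\bz=\sum_i\psi(T(\eps_i))\bX_i,\qquad \cC=\sum_i\{\psi(T(\eps_i))-\psi(T(\eps_i)-v_i)\}v_i .
\]
Property (i) follows from the optimality conditions.

Condition on the errors and relabel them in increasing order. With probability tending to one, the vector $y=(\psi(T(\eps_i)))_i/\sqrt{nV}$ is nondecreasing, with $\|y\|\le1$ and $\|y\|_\infty\le C_L/\sqrt n$ for a constant $C_L$. Let $\xi_j$ be the supremum of $|\sum_iX_{ij}y_i|$ over all such vectors. Summation by parts and Doob's inequality give $E\xi_j\le6C_L$. Since $\xi_j$ is $1$-Lipschitz in the $j$th column, Gaussian concentration gives (ii).

Finally, $\psi''$ is bounded. For fixed $R$, the $i$th term of $\cC$ is therefore at least
\[
\{\psi'(T(\eps_i))-O(R\varrho)\}\,\varrho^2\min(|v_i|/\varrho,R)^2 .
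\]
Apply Lemma~\ref{lem:emp} to the bounded Lipschitz function $\min(|\cdot|,R)^2$, with $m/n$ on arbitrarily fine fixed grids. It shows that all partial sums of $\min(|v_i|/\varrho,R)^2-E\min(|Z|,R)^2$ are $o_P(n)$, uniformly on the set in (iii). The sequence $\psi'(T(\eps_i))$ is bounded, has bounded variation and has average $A+o_P(1)$. Summation by parts gives $\cC\ge n\varrho^2\{A\,E\min(|Z|,R)^2-o_P(1)\}$. Letting $R$ grow proves (iii). \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm3}(a):} Let $c=\min(10^{-4},\gamma/72)$. We may assume that $r(c\kappa)>0$. Put
\[
t_0=r(c\kappa)/2,\qquad t=\sqrt\gamma\,t_0/5,\qquad H=t_0(\gamma\log n)^{1/2}.
\]
Apply Lemma~\ref{lem:dual} to $\ba(t_0)$ and write $\alpha_k=J(\tau_k)$. Then $\int J'^2\le c\kappa$. By \eqref{regime} and the definition of $a_k(t_0)$,
\begin{equation}\label{Jb}
\|J\|_\infty\le\frac{\mu n^{-\gamma}}{100},\qquad \|J'\|_\infty\le\frac{n^{-\gamma}}{100},\qquad \omega_k(h)\le\alpha_ke^{h^2/t_0^2}.
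\end{equation}
Monotonicity of $F^{-1}$ gives
\begin{equation}\label{far}
u>\tau_k+\omega_k(h)\Rightarrow F^{-1}(u)>b_k+h,\qquad u<\tau_k-\omega_k(h)\Rightarrow F^{-1}(u)<b_k-h .
\end{equation}
In particular, $\omega_k(H)\le\mu/100$ and $b_{k+1}-b_k>H$.

\emph{Step 1: a joint law for two models.} Form $2s$ disjoint blocks of $q=\lfloor p/(2s)\rfloor$ variables and choose one variable uniformly from each. Let $S_1$ consist of the first $s$ choices and $S_2$ of the others. For $l=1,2$, let $\bbeta_l$ equal $t/\sqrt s$ on $S_l$ and zero elsewhere. For a generic row, $Z_l=\bX_i^T\bbeta_l/t$ are independent standard normal variables. Define
\begin{gather*}
R(z_1,z_2)=\min\bigl[\exp\{t^2(z_1-z_2)^2/t_0^2\},\ n^\gamma\bigr],\qquad
\sigma(z_1,z_2)=2R(z_1,z_2)\sgn(z_1-z_2),\\
\bar\sigma(z)=E\sigma(z,Z),\qquad m(z_1,z_2)=\sigma(z_1,z_2)-\bar\sigma(z_1)-\bar\sigma(z_2),
\end{gather*}
and put $m_1=m(Z_1,Z_2)$ and $m_2=m(Z_2,Z_1)$. Antisymmetry of $\sigma$ gives $E\bar\sigma(Z)=0$. Also $ER^2\le(1-8\gamma/25)^{-1/2}\le2$. Therefore
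\begin{equation}\label{mprop}
E(m_l\mid Z_l)=0,\qquad m_1-m_2=4R\,\sgn(Z_1-Z_2),\qquad |m_l|\le6n^\gamma,\qquad Em_l^2\le72 .
\end{equation}
By \eqref{Jb}, $G_l(u)=u+m_lJ(u)$ is a distribution function on $[0,1]$ with density in $[0.94,1.06]$. For each row draw an independent uniform variable $W$, and set
\[
U^{(l)}=G_l^{-1}(W),\qquad \eps^{(l)}=F^{-1}(U^{(l)}).
\]
Call the resulting joint law $P^*$.

\emph{Step 2: one response vector fits both models.} Set $\tilde b_k=(k-1)H/2$ and $v=t(Z_1-Z_2)$. With probability $1-o(1)$, $|Z_1-Z_2|\le(6\log n)^{1/2}$ in every row. Then $|v|\le H/2$, and $\omega_k(|v|)\le\alpha_kR$ by \eqref{Jb}.

Consider one row. By symmetry, assume that $v>0$. Let $\tau_k$ be the level in $\cT$ nearest to $W$. By \eqref{mprop},
\[
G_1(\tau_k-\alpha_kR)\ge\tau_k+(m_1-2R)\alpha_k=\tau_k+(m_2+2R)\alpha_k\ge G_2(\tau_k+\alpha_kR).
\]
Almost surely, then, $U^{(1)}<\tau_k-\alpha_kR$ or $U^{(2)}>\tau_k+\alpha_kR$. By \eqref{far}, at least one of the following cases occurs.
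\begin{itemize}
\item If $\eps^{(1)}<b_k-v$, set $Y=tZ_2+\tilde b_k$. The errors under the two models are $\tilde\eps^{(1)}=\tilde b_k-v$ and $\tilde\eps^{(2)}=\tilde b_k$.
\item Otherwise $\eps^{(2)}>b_k+v$, and we set $Y=tZ_1+\tilde b_k$. The errors are $\tilde\eps^{(1)}=\tilde b_k$ and $\tilde\eps^{(2)}=\tilde b_k+v$.
\end{itemize}
In either case \eqref{contr} holds at level $\tau_k$ for both models.

For the other levels, note that $|U^{(l)}-W|\le0.06\mu$. If $k>1$, then $W\ge\tau_{k-1}+\mu/2$, and \eqref{far} gives $\eps^{(l)}>b_{k-1}+H$. Thus for $j<k$,
\[
0\le\tilde\eps^{(l)}-\tilde b_j\le(k-j+1)H/2\le(k-j)H\le\eps^{(l)}-b_j .
\]
The case $j>k$ is symmetric. Hence, with $P^*$-probability $1-o(1)$, $\bY-\bX\bbeta_l$ is a $\cT$-contraction of $(\eps_i^{(l)})$ for both $l=1$ and $l=2$.

\emph{Step 3: each model has almost its nominal law.} Let $P_0$ be the law under which the $U_i^{(1)}$ are uniform and independent of the design and of $S_1$. Given $S_1$, the likelihood ratio of $(\bX_i,U_i^{(1)})_{i\le n}$ under $P^*$ with respect to $P_0$ is
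\[
\Lambda=E_{S_2}\prod_{i=1}^n\{1+m(Z_{1i},Z_{2i})J'(U_i^{(1)})\}.
\]
Let $S_2'$ be an independent copy of $S_2$, with corresponding variable $Z_2'$. The overlap $D=|S_2\cap S_2'|$ is binomial with parameters $s$ and $1/q$. Given the supports, $(Z_2,Z_2')$ is Gaussian with correlation $D/s$ and is independent of $Z_1$.

By \eqref{mprop}, the Hermite expansion of $m(Z_1,\cdot)$ has no constant term. Consequently $E\{m(Z_1,Z_2)m(Z_1,Z_2')\mid D\}\le72D/s$. Since $\int J'=0$,
\[
E_0\Lambda^2\le E(1+72c\kappa D/s)^n\le E\,p^{72cD}\le\exp(sp^{\gamma}/q)\le\exp(4p^{-\gamma}).
\]
Condition \eqref{regime} forces $p\to\infty$. The law of $(\bbeta_1,\bX,U^{(1)})$ is therefore within $o(1)$ of its nominal law in total variation. The same holds for the second model.

\emph{Step 4: the adversaries.} Adversary $l$ receives $(\bbeta_l,\bX,U)$ from the nominal model and draws $\bY$ from the conditional law under $P^*$. If the result is not a contraction, it leaves the errors unchanged. By Steps 2 and 3, the law of $(\bbeta_l,\bX,\bY)$ is within $o(1)$ of its law under $P^*$.

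Under $P^*$, both models share the same data, and $\|\bbeta_1-\bbeta_2\|=\sqrt2\,t$. Any estimator is thus at distance at least $t/\sqrt2\ge c\,r(c\kappa)$ from one of them. For one value of $l$ this has probability at least $1/2$. Passing to the nominal model, and then to a least favorable value of $\bbeta_l$, proves (a). \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm3}(b):} The functions $a_k(t)$ are continuous on $[0,\infty)$ and tend to one, while $\kappa\to0$. Hence $t=r(C\kappa)$ is finite and $N(\ba(t))^2\ge C\kappa$. Scale $\ba(t)$ down to a vector $\boldsymbol\alpha$ with $N(\boldsymbol\alpha)^2=C\kappa$. Choose $\bw\ge0$ with $\bw^T\bM\bw=1$ and $\bw^T\boldsymbol\alpha=\sqrt{C\kappa}$.

\emph{Step 1: the estimator.} We use absolute constants $c_0$ small, $C_2$ large and $C$ large, chosen in that order. Set $w_k=0$ whenever
\begin{equation}\label{drop}
\alpha_k\le C_2\bigl[\kappa+\{\tau_k(1-\tau_k)\log n/n\}^{1/2}\bigr].
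\end{equation}
Apply Lemma~\ref{lem:dual} to the functions $1$ and $\{u(1-u)\}^{1/2}$ on $[\mu,1-\mu]$, extended linearly to zero at the endpoints. It gives $\sum_kw_k\le(2/\mu)^{1/2}$ and $\sum_kw_k\{\tau_k(1-\tau_k)\}^{1/2}=O(\sqrt{\log n})$ for the original weights. By \eqref{regime}, the discarded levels contribute $O(C_2\sqrt\kappa)$ to $\bw^T\boldsymbol\alpha$. Since $\bM$ has nonnegative entries, the remaining weights satisfy
\[
\bw^T\bM\bw\le1,\qquad \tfrac12\sqrt{C\kappa}\le\bw^T\boldsymbol\alpha\le\sqrt{C\kappa}.
\]

For each remaining level, choose $x_k\ge0$ and a sign $\varsigma_k$ such that each index belongs to
\[
\mathcal N_k=\{i:\ \sigma_{ik}=\varsigma_k,\ |e_{ik}|\le tx_k\}
\]
with probability at least $\alpha_ke^{x_k^2}/4$. This is possible by the definition of $a_k(t)$. Put $h_k=c_0\alpha_k$. We use the levels $\tau_k+\varsigma_kh_k$, which lie in $(0,1)$ when $c_0<1/4$, with weights $w_k$ and free intercepts. The penalty is $\lambda\|\bbeta\|_1$, where
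\[
\lambda=\frac{n\sum_kw_kh_k}{3\sqrt s}\ge\frac{c_0\sqrt C}{6}(n\log p)^{1/2}.
\]

\emph{Step 2: an event that does not involve the adversary.} There are at most $1/\mu\le\sqrt n$ levels, and \eqref{drop} fails for those that remain. By Bernstein's inequality, with probability $1-o(1)$, all of them satisfy
\begin{equation}\label{ev1}
|\mathcal N_k|\ge n\alpha_ke^{x_k^2}/8,\qquad n_k:=nh_k+\varsigma_k\sum_i\psi_{ik}\in[0.9nh_k,\,1.1nh_k].
\end{equation}
Let $y_i=\sum_kw_k(\psi_{ik}+\varsigma_kh_k)$ and $\bz=\sum_iy_i\bX_i$. We have $Ey_i^2\le1+o(1)$ and $y_i^2\le2/\mu=o(n)$. Thus $\sum_iy_i^2\le2n$ with probability $1-o(1)$. For large $C$, Gaussian tails then give $\|\bz\|_\infty\le\lambda/2$.

We claim that, with probability $1-o(1)$, for every remaining $k$ and every $\bu\ne\mathbf 0$, at least $1.1nh_k$ indices in $\mathcal N_k$ satisfy
\begin{equation}\label{ball}
\varsigma_k\bX_i^T\bu\ge(x_k/2+1)\|\bu\|-\|\bu\|_1/(8\sqrt s).
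\end{equation}
By homogeneity, assume that $\max\{\|\bu\|,\|\bu\|_1/(8\sqrt s)\}=1$. Let $\phi(y)=\min(y_+,1)$, and consider
\[
\sum_{i\in\mathcal N_k}\phi\{\varsigma_k\bX_i^T\bu+1-(x_k/2+2)\|\bu\|\}.
\]
A term is positive only if \eqref{ball} holds. Given the $U_i$, the sum has mean at least $|\mathcal N_k|\bar\Phi(x_k/2+2)$. By Lemma~\ref{lem:emp} and the bounded differences inequality, its uniform deviation is $O\{(1+x_k)(|\mathcal N_k|s\log p)^{1/2}\}$ with probability at least $1-n^{-2}$.

The function $e^{x^2}\bar\Phi(x/2+2)^2/(1+x)^2$ is bounded away from zero on $[0,\infty)$, and $n\alpha_k\ge C_2s\log p$. By \eqref{ev1}, the deviation is at most half the mean when $C_2$ is large. The sum is then at least an absolute constant times $n\alpha_k$. This proves the claim for small $c_0$.

\emph{Step 3: the error bound.} Suppose that a minimizer $\bbeta^*+\bu$ has $\|\bu\|>2t$. Write its intercepts as $\tilde b_k+\varsigma_kd_k$. We compare its objective value with that at $\bbeta^*$ and $(\tilde b_k)$. Use $\rho_{\tau+h}(x)=\rho_\tau(x)+hx$ and \eqref{mono1}, keeping the positive parts only on $\mathcal N_k$. This gives
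\[
0\ge-\bz^T\bu+\lambda(\|\bu\|_1-2\sqrt s\|\bu\|)+\sum_kw_k\Bigl\{\sum_{i\in\mathcal N_k}(\varsigma_k\bX_i^T\bu+d_k-tx_k)_+-n_kd_k\Bigr\}.
\]
Put $y=\|\bu\|-\|\bu\|_1/(8\sqrt s)$. By \eqref{ball} and $\|\bu\|>2t$, the expression in braces is at least $n_k(y+d_k)_+-n_kd_k\ge n_ky$. By \eqref{ev1}, $\sum_kw_kn_k$ lies between $2.7\lambda\sqrt s$ and $3.3\lambda\sqrt s$. Hence
\[
0\ge\Bigl(\frac12-\frac{3.3}{8}\Bigr)\lambda\|\bu\|_1+0.7\lambda\sqrt s\,\|\bu\|>0 ,
\]
a contradiction. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm3}(c):} For $K=1$, the construction in (a) has $\tilde b_1=0$. It therefore only shrinks the errors toward zero.

For the upper bound, repeat the proof of (b) with $w_1=2$, the unshifted level $1/2$, no intercept and $\lambda=4(n\log p)^{1/2}$. Now $z_j\sim N(0,n)$, so $\|\bz\|_\infty\le\lambda/2$ with probability $1-o(1)$. Since $d_1=0$, the expression in braces is at least $n_1y$ for any number $n_1\in[0,1.1nh_1]$. For large $C$ we may take $w_1n_1=3\lambda\sqrt s$, and the same contradiction follows. \hfill$\square$

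\end{document}
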